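# Undecidable Termination of the Unmodified Madsen-Nielsen ℓ₁ Algorithm with Least-Norm or Basic Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Madsen-Nielsen algorithm computes the linear ℓ₁ estimator by extrapolation from Huber M-estimators. When the extrapolation system is singular, implementations use a least-norm or a basic solution. Pınar noted that no analysis supports these choices, and made the algorithm finite by adding a step. We show that without this step, and in exact arithmetic, the algorithm can run forever on a problem with two unknowns and six observations. With twelve unknowns it is undecidable whether the algorithm stops, even for a fixed full rank design matrix, a unique ℓ₁ estimator and the least squares start. The latter result assumes least-norm Newton steps, a prescribed first reduction factor for the threshold, and later factors chosen freely from a fixed compact subinterval of (0,1).

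*Keywords:* Linear regression, ℓ₁ estimator, Huber's M-estimator, finite termination, undecidability.

## 1 Introduction

Let $A\in\mathbb R^{n\times m}$ have columns $a_i$, let $b\in\mathbb R^m$, and write the residuals of a linear model as

$$r(x)=A^Tx-b. \tag{1}$$

An ℓ₁ estimator is a solution of

**[L1]**
$$\text{minimize}\quad G(x)=\|r(x)\|_1 .$$

For a threshold $\gamma>0$, an M-estimator in the sense of Huber [7] is a solution of

**[SL1]**
$$\text{minimize}\quad G_\gamma(x)=\sum_{i=1}^m\phi(r_i(x),\gamma),\qquad 
\phi(r,\gamma)=\begin{cases}r^2/(2\gamma)&\text{if } |r|\le\gamma,\\ |r|-\gamma/2&\text{if } |r|>\gamma.\end{cases}$$

Clark and Osborne [4] follow the path of M-estimators as $\gamma$ decreases. Madsen and Nielsen [12] take longer steps. They extrapolate linearly to $\gamma=0$ and test the result for optimality. If the test fails, they reduce $\gamma$ and compute a new M-estimator by Newton's method. The approach was extended to linear programming in [13], and Li and Swetits [10] gave a recursive variant that is finite when $A$ has full rank.

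The direction of extrapolation solves a linear system, which may be singular when the M-estimator is not unique. For small $\gamma$ some solution passes the test, but others may fail. Pınar [16, Section 4.1] pointed out that implementations select a least-norm or a basic solution with no theory behind either choice. His Example 2, based on a problem from [10], shows that a single least-norm extrapolation can fail. He then added a step to the algorithm and proved that the modified method is finite on all problems.

This leaves two ways in which his theorem might be improved. The usual choices might always succeed after finitely many attempts, so that the added step is unnecessary. Failing that, there might be a checkable condition on the data which says exactly when the step is needed. The purpose of this paper is to rule out both. All statements refer to exact arithmetic.

First, for every constant reduction factor we give a problem with $n=2$ and $m=6$, and a starting M-estimator, from which the unmodified algorithm never stops. Second, we prove that for $n=12$ its termination from the least squares start is undecidable. Here the first reduction factor is prescribed, the later ones may be chosen in any way from a fixed compact subinterval of $(0,1)$, and Newton's method uses least-norm steps. Both results hold for least-norm and for basic extrapolation. We know of no earlier example of an infinite run.

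The closest lower bounds concern the exponential number of segments in related solution paths [6, 14]. They apply to methods that trace the path, and those methods are finite. The idea of making an optimization method carry out a computation appears in [5] for the simplex method and in [2] for online gradient descent. The simulation of machines by piecewise affine maps is classical [8], and our encoding of a counter machine on a shrinking scale is in the spirit of [1]. The work here is to obtain such a map from the Madsen-Nielsen iteration on one convex problem. In contrast to the noncomputability results of [9], our data are rational and the optimal solution is easy to compute.

Section 2 collects properties of the two estimators. Section 3 states the algorithm and gives the small example. In Section 4 we express a counter machine as a cycle of orthogonal projections, and in Section 5 we make Newton's method perform these projections. The undecidability theorem is proved in Section 6.

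## 2 Properties

### 2.1 The ℓ₁ Estimator

Call $y\in\mathbb R^m$ *dual feasible* if $Ay=0$ and $\|y\|_\infty\le1$. For such $y$,

$$G(x)+b^Ty=\sum_i\bigl(|r_i(x)|-y_ir_i(x)\bigr)\ge0. \tag{2}$$

If this sum vanishes at some point, then its zeros are exactly the ℓ₁ estimators.

### 2.2 The Huber M-Estimator

For $s\in\{-1,0,1\}^m$ put $W=\operatorname{diag}(1-s_i^2)$ and

$$Q_s(x)=\sum_{s_i=0}\frac{r_i(x)^2}{2\gamma}+\sum_{s_i\ne0}\Bigl(s_ir_i(x)-\frac\gamma2\Bigr).$$

We have $G_\gamma=Q_s$ on the *cell* of $s$, which is defined by $|r_i|\le\gamma$ for $s_i=0$ and $s_ir_i\ge\gamma$ otherwise. If $y$ is dual feasible and $s_i=y_i$ whenever $s_i\neq0$, then completing squares gives

$$Q_s(x)=-b^Ty-\frac\gamma2y^Ty+\frac1{2\gamma}\sum_{s_i=0}\bigl(r_i(x)-\gamma y_i\bigr)^2. \tag{3}$$

The *extended sign vector* at $x$ has $s_i=0$ if $|r_i(x)|\le\gamma$, and $s_i=\operatorname{sign}r_i(x)$ otherwise. With this $s$, a point $x_\gamma$ is an M-estimator if and only if

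$$y_\gamma=Wr(x_\gamma)/\gamma+s$$

satisfies $Ay_\gamma=0$.

### 2.3 Extrapolation from an M-Estimator

Let $x_\gamma$ be an M-estimator with extended sign vector $s$. A direction of extrapolation is a solution of

$$AWA^Th=As. \tag{4}$$

A solution is *basic* if its nonzero components correspond to linearly independent columns of $AWA^T$. For a set $I$ of coordinates, let $\xi_I$ denote the vector $\xi$ with the coordinates outside $I$ replaced by zero.

**Lemma 1** *Let $x_\gamma=\gamma\xi$ be an M-estimator with $Wb=0$, and let $\mathcal N$ be the null space of $WA^T$. Suppose that all vectors of $\mathcal N$ vanish outside $I$, and that $\xi_I\in\mathcal N$. Then $h=\xi_I-\xi$ is the least-norm solution and the only basic solution of (4). Furthermore, for $0<\beta<1$,*

$$x_\gamma+\gamma h=\gamma\xi_I,\qquad x_\gamma+(1-\beta)\gamma h=\beta\gamma\,\xi',$$

*where $\xi'$ is obtained from $\xi$ by dividing the coordinates in $I$ by $\beta$.*

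*Proof:* The equation $Ay_\gamma=0$ reads $AWA^T\xi+As=0$. Hence the solutions of (4) are the vectors $\xi_I-\xi+e$ with $e\in\mathcal N$. The supports of $\xi_I-\xi$ and $e$ are disjoint. A nonzero $e$ therefore increases the norm, and it makes the columns in the support of the solution dependent. The two formulas follow by substitution. □

## 3 The Madsen-Nielsen Algorithm

We follow the description in [16, Section 4], and express each reduction of $\gamma$ as a factor $\beta$.

> given $\gamma$ and $x$
>
> **repeat**
>
> 1. compute an M-estimator $x_\gamma$ by Newton's method, starting from $x$
> 2. compute a least-norm or a basic solution $h$ of (4)
> 3. **if** $G(x_\gamma+\gamma h)+b^Ty_\gamma=0$ **then** stop with $x_\gamma+\gamma h$
> 4. choose $\beta\in(0,1)$; set $x\leftarrow x_\gamma+(1-\beta)\gamma h$ and $\gamma\leftarrow\beta\gamma$

### 3.1 Stopping Criterion

By (2), the test in step 3 implies the sign conditions $s_ir_i(x_\gamma+\gamma h)\ge0$ that accompany it in [16]. It can only be passed by an ℓ₁ estimator.

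Theorem 4 of [16] and its proof give a number $\bar\gamma>0$ with the following property. For $\gamma<\bar\gamma$, every solution of (4) satisfies $Wr(x_\gamma+\gamma h)=0$, and some solution passes the test. The modification in [16] applies when $Wr(x_\gamma+\gamma h)=0$ but the test fails. It then moves along $h$ only until a further residual reaches the threshold, and does not call Newton's method.

### 3.2 Computing an M-Estimator

At a point $x$ with sign vector $s$, Newton's method finds the minimizer $\hat x$ of $Q_s$ nearest to $x$. We call $\hat x$ the *target*. If $\hat x$ lies in the cell of $s$, the method stops there. Otherwise it performs an exact line search along $\hat x-x$.

Two details vary between descriptions.

- Residuals with $|r_i|=\gamma$ may all be given $s_i=0$, or may all be given $s_i=\operatorname{sign}r_i$.
- When $AWA^T$ is singular, one may retain the line search as in [3]. Alternatively one may move to the first kink as in [11], and continue with the sign vector of the cell being entered.

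Our results hold for all four combinations. In our examples every $Q_s$ that occurs is bounded below, and every line search has a unique minimizer, so no further rule is needed.

### 3.3 An Infinite Run

**Example 1** Let $\beta=1/2$ and

$$r(x)=\bigl(x_1,\ 4x_1,\ 9x_1-5x_2,\ 11x_1-5x_2,\ 10x_2,\ 25-\tfrac{49}2x_1\bigr)^T.$$

The vector $y=(\frac12,1,1,1,1,1)^T$ is dual feasible, and (2) vanishes at $x=0$. Any zero of (2) has $r_1=0$, $r_3\ge0$ and $r_5\ge0$. So $0$ is the only ℓ₁ estimator.

Let $\gamma\le1$ and write $x=\gamma\xi$. The sixth residual exceeds $\gamma$ at all points of the following table.

| point | $\xi$ | $(r_1,\dots,r_5)/\gamma$ |
|---|---|---|
| M-estimator | $(1/2,\ 1/2)$ | $(1,4,4,6,10)/2$ |
| after the reduction | $(1/2,\ 1)$ | $(1,4,-1,1,20)/2$ |
| first target | $(1/6,\ 2/15)$ | $(1,4,5,7,8)/6$ |
| first Newton iterate | $(13/66,\ 7/33)$ | $(13,52,47,73,140)/66$ |
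| second target | $(9/34,\ 47/170)$ | $(9,36,34,52,94)/34$ |

The first point is an M-estimator because $y_\gamma=y$. Lemma 1 applies with $I=\{2\}$ and gives $x_\gamma+\gamma h=(0,\gamma/2)$, so the test fails. Step 4 leads to the second point, where $\gamma$ now denotes the new threshold.

Residuals 1, 3 and 4 lie inside the threshold there. By (3), the target minimizes

$$(\xi_1-\tfrac12)^2+(9\xi_1-5\xi_2-1)^2+(11\xi_1-5\xi_2-1)^2.$$

This is the third point, which is outside the cell. The step length $10/11$ gives the fourth point. It is the exact step, since the gradient $(-247,95)/66$ at that point is orthogonal to the direction $(-1/3,-13/15)$.

Now residuals 1, 2 and 3 lie inside the threshold. The target is the fifth point, again outside the cell. The step length $85/19$ gives $\xi=(1/2,1/2)$, which minimizes $G_\gamma$. Both line searches have unique minimizers, because $r_1$ varies along each line and $|r_1|<\gamma$ at the minimizer.

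The algorithm is thus back at the first point with $\gamma$ halved, and it repeats these steps forever.

**Theorem 1** *For every $\beta\in(0,1)$ there are a full rank problem with $n=2$, $m=6$ and a unique ℓ₁ estimator, and an M-estimator for $\gamma=1$, from which the algorithm with constant factor $\beta$ never stops.*

*Proof:* In Example 1 substitute $x_2+\mu x_1$ for $x_2$, where $\mu=(1-2\beta)/(1-\beta)$. Both Newton iterations have nonsingular matrices, so they are invariant under this change of variables. The first two points of the table become $(\frac12,\frac{1-\mu}2)$ and $(\frac12,\frac{2-\mu}2)$. Since $(1-\mu)/(2-\mu)=\beta$, Lemma 1 shows that step 4 still takes the first to the second. □

Two unknowns are necessary. Indeed, let $n=1$ and $\gamma<\bar\gamma$. Either (4) has a unique solution, or $AWA^T=0$ and the algorithm takes $h=0$. In both cases the facts recalled in Section 3.1 show that the test is passed.

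## 4 Counter Machines and Orthogonal Projections

A two-counter machine has states $0,1,\dots,q_{\max}$ and two counters that hold nonnegative integers. It starts in state 1 and halts in state 0. Each state $q\ge1$ carries an instruction for one of the counters, of one of two kinds:

- increase the counter by one and go to $q'$;
- if the counter is positive, decrease it by one and go to $q'$; otherwise go to $q''$.

By Minsky [15, Chapter 14], there is a machine for which it is undecidable, given an integer $\nu\ge0$, whether it halts from the counter values $(\nu,0)$. We fix such a machine. By adding two states we may assume that it empties both counters before halting.

A *program* is a sequence of maps $T_1,\dots,T_N$ of $\mathbb R^7$, with $N\ge4$ even and indices read modulo $N$, such that:

- $T_N$ is the identity;
- every other $T_k$ is the orthogonal projection onto a rational hyperplane $\{g_k(z)=0\}$ through the origin, or onto the half-space $\{z_6+z_7\ge0\}$;
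- each projection onto the half-space is followed immediately by the projection onto $\{z_7=0\}$.

**Lemma 2** *There is a program with the following property. Let $\zeta^0=(1,1,\nu,0,0,0,0)$ and $\zeta^j=T_j(\zeta^{j-1})$. For every multiple $j$ of $N$, either $\zeta^j_1>0$ or $\zeta^j=0$. The second case occurs for some such $j$ if and only if the machine halts from $(\nu,0)$.*

*Proof:* All the maps are positively homogeneous, so we may ignore positive factors common to all coordinates. We use $z_1,\dots,z_6$ as registers and keep $z_7=0$ between the operations below.

One projection clears a register. Projecting onto $\{z_i=z_7\}$ and then onto $\{z_7=0\}$ halves $z_i$. Halving all the other registers doubles $z_i$, up to a common factor.

For distinct registers $i$ and $l$, the projections onto $\{z_7=\pm z_l\}$, $\{z_7=z_i\}$ and $\{z_7=0\}$, in this order, give

$$(z_i,z_l)\mapsto(z_i/2\pm z_l/4,\ z_l/2).$$

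Halve $z_i$ beforehand, and afterwards multiply $z_i$ by 4 and $z_l$ by 2. The result is the assignment $z_i\leftarrow z_i\pm z_l$. Hence any integer linear form in the other registers can be added to a register.

The half-space projection followed by the projection onto $\{z_7=0\}$ replaces $z_6$ by $\max(z_6,z_6/2)$. Let $\ell$ be an integer linear form in $z_1,\dots,z_5$. If we load $2\ell$ into $z_6$, apply this operation and subtract $\ell$, we obtain $z_6\leftarrow\ell_+=\max(\ell,0)$.

We keep 1 in $z_1$, the state in $z_2$, and the counters in $z_3,z_4$. The program has one block for each $q=1,\dots,q_{\max},0$, in this order. Block $q$ begins with

$$z_6\leftarrow(z_2-qz_1)_+,\quad z_5\leftarrow z_1+z_2-qz_1-2z_6,\quad z_6\leftarrow(z_5)_+,\quad z_5\leftarrow z_6 .$$

Now $z_5=(1-|z_2-q|)_+$, which is 1 if the state is $q$ and 0 otherwise. For an instruction of the first kind on counter $z_i$, the block continues with

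$$z_i\leftarrow z_i+z_5,\qquad z_2\leftarrow z_2+(q'-q)z_5 .$$

For an instruction of the second kind it continues with

$$z_6\leftarrow(z_5-z_i)_+,\quad z_i\leftarrow z_i-z_5+z_6,\quad z_2\leftarrow z_2+(q'-q)(z_5-z_6)+(q''-q)z_6 .$$

Block 0 continues with $z_1\leftarrow z_1-z_5$, and then clears $z_5$ and $z_6$. We append the identity, preceded by one more projection onto $\{z_7=0\}$ if this is needed to make $N$ even.

Until the machine halts, each sweep through the program executes at least one instruction. At the end of a sweep, $z=0$ if the machine has halted, and $z_1=1$ otherwise. □

## 5 A Piecewise Quadratic Model

Fix the program of Lemma 2 and rational numbers $1<\lambda_-\le\lambda_+$, which will bound $1/\beta$. We construct a convex function of

$$u=(\tau,c,\omega_0,\omega_1,z)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^7=\mathbb R^{12}.$$

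The index of $\omega$ is read modulo 2. The point $c$ records the position in the program, and $z$ holds the data. Step 4 of the algorithm will push $\omega_0$ and $\omega_1$ alternately out of the set of minimizers. Each return to that set will apply one map $T_k$ to $z$.

### 5.1 The Function

Put $\theta=(\lambda_--1)/20$. The points $c_k=(k,k^2)$, $k=1,\dots,N$, are the consecutive vertices of a convex polygon. We read their indices modulo $N$. Let $O_k$ be a rational affine function of $c$ that vanishes at $c_{k-1}$ and $c_k$ and is positive at the other vertices. Put

$$L_k=C\,O_k+\theta\,O_{k+1}/O_{k+1}(c_{k-1}).$$

Then $(L_k,O_k)$ is an affine coordinate system of the plane with origin $c_k$. For a large integer $C$ we have

$$L_k(c_{k-1})=\theta,\qquad L_k(c_i)\ge O_k(c_i)+\lambda_+\quad(i\ne k-1,k). \tag{5}$$

The gradients of the $O_k$ positively span the plane. We take $C$ so large that those of the $L_k$ do so as well.

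Let $0<\eta\le\theta/(4\lambda_+)$ and $H_k=L_k-\omega_k+2\eta$. To each *phase* $k$ we attach three groups of affine functions.

- The *core functions* are $L_k\pm\omega_k$ and $L_k-O_k$. If $T_k$ projects onto a hyperplane, they also include $L_k\pm g_k(z)$.
- If $T_k$ projects onto the half-space, there is one *guard*, $L_k+O_k+(-1)^k(z_6+z_7)$. Phase $N$ has two guards, $L_N+O_N+z_1$ and $L_N+O_N+z_1+\omega_1$. The other phases have none.
- The *heavy functions* are
$$H_k+L_k+\eta,\qquad H_k-O_k+2\eta,\qquad H_k\pm\eta\,\omega_{k+1}/\lambda_+,$$
$$H_k\pm z_l\quad(l=1,\dots,6),\qquad H_k\pm(z_6+z_7).$$

Add $\tau$ to each of these functions, and call the results $f_i$. Give the heavy functions a weight $\kappa_i=K$ and the others $\kappa_i=1$. Define

$$\Psi(u)=\frac K2\tau^2+\frac12\sum_i\kappa_i\min(f_i(u),0)^2,\qquad M=\{u:\tau=0,\ f_i(u)\ge0\text{ for all }i\}. \tag{6}$$

Let $v_k=(0,c_k,0,0,0)$. For $\lambda\in[\lambda_-,\lambda_+]$, let $v_k'(\lambda)$ be $v_{k-1}$ with $\omega_k$ changed to $\lambda-1$. We write $v+z$ for the point obtained by adding $z$ to the last seven coordinates of $v$.

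**Lemma 3**

*(a) At $v_k$ the core functions and guards of phase $k$ vanish, and its heavy functions are positive. All functions of the other phases are at least $\theta$.*

*(b) At $v'_k(\lambda)$ the heavy functions of phase $k$ and $L_k-\omega_k$ are negative. The core functions and guards of phase $k-1$ vanish, except for the second guard of phase $N$. All remaining functions are positive.*

*(c) $M$ is nonempty and bounded.*

*Proof:* (a) The heavy functions of phase $k$ are at least $2\eta$. The other claims follow from (5).

(b) In phase $k$ we have $L_k=\theta$, $O_k=0$, $\omega_k\ge20\theta$ and $\omega_{k+1}=0$. This gives the stated signs for that phase.

In phase $k-1$ we have $L_{k-1}=O_{k-1}=\omega_{k-1}=0$. Its heavy functions exceed $\eta$, because $\omega_k<\lambda_+$. If this is phase $N$, its second guard equals $\lambda-1$.

In any other phase, the terms in $c$ contribute at least $\lambda_+$ by (5), while the terms in $\omega$ subtract at most $\lambda_+-1$.

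(c) By (a), $v_k\in M$. A recession direction has $\tau=0$. Adding the pair $L_k\pm\omega_k$ shows that it has $\nabla L_k^Tc\ge0$ for all $k$, so $c=0$. The same pairs now give $\omega_0=\omega_1=0$, and the heavy pairs give $z=0$. □

### 5.2 One Call of Newton's Method

Newton's method for $\Psi$ is defined as in Section 3.2. A function $f_i$ is *active* if it is negative. The functions that vanish are either all active or all inactive, according to the convention in use. The quadratic model is

$$\frac K2\tau^2+\frac12\sum_{i\text{ active}}\kappa_if_i^2 .$$

We call $z$ *admissible after phase $k$* if it satisfies the relevant one of the following conditions:

- $g_k(z)=0$, when $T_k$ projects onto a hyperplane;
- $(-1)^k(z_6+z_7)\ge0$, when $T_k$ projects onto the half-space;
- $z_1>0$, when $k=N$.

**Lemma 4** *There are positive rational $\eta$, $K$ and $\rho$ for which the following holds. Let $\lambda\in[\lambda_-,\lambda_+]$, and let $z$ be admissible after phase $k-1$ with $\|z\|_2\le\rho$. If $k=N$, assume also that $z_1\le0$. Then Newton's method, started at $v_k'(\lambda)+z$, stops after at most three iterations at $v_k+z^+\in M$, where*

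$$(-1)^kz^+=\sigma\,T_k\bigl((-1)^{k-1}z\bigr)\quad\text{for some }\sigma\in(0,1/\lambda_+]. \tag{7}$$

*Only core functions and guards of phase $k$ vanish at this point. Each line search has a unique minimizer, and all iterates lie in a bounded set that does not depend on $k$, $\lambda$ or $z$.*

*Proof:* We first fix $\eta$, and then take $K$ large and $\rho$ small. The estimates are uniform, since there are finitely many phases and $\lambda$ ranges over a compact interval. Put $\omega'=\lambda-1\ge20\theta$.

*The first target.* By Lemma 3(b) and admissibility, for small $\rho$ the negative functions at the start are the heavy functions of phase $k$ and $L_k-\omega_k$. The functions that vanish are the core functions of phase $k-1$ and possibly its half-space guard. The guards of phase $N$ are positive.

The heavy functions of phase $k$ and $\tau$ have exactly one common zero $u^*$, given by

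$$\tau=0,\quad L_k=-\eta,\quad O_k=2\eta,\quad\omega_k=\eta,\quad\omega_{k+1}=0,\quad z=0.$$

The quadratic model therefore has the form $KP+P'$. Here $P$ is strictly convex with minimizer $u^*$, and $P'$ is one of finitely many convex quadratics. The Newton matrix is nonsingular, and the target is

$$\hat u=u^*-(K\nabla^2P+\nabla^2P')^{-1}\nabla P'(u^*)=u^*+O(1/K). \tag{8}$$

Some coordinates of $\hat u$ are known exactly. Apart from a half-space guard, the active functions that contain $\omega_{k+1}=\omega_{k-1}$ or $z$ come in pairs $F\pm g$. In each pair, $g$ is a linear form in these variables and $F$ does not contain them. Since

$$(F+g)^2+(F-g)^2=2F^2+2g^2,$$

these variables enter the model through a separate positive definite form. So $\hat\omega_{k+1}=0$ and $\hat z=0$.

If the half-space guard of phase $k-1$ is active, we use $z_1,\dots,z_6,\ z_6+z_7$ as coordinates. The same argument then gives $\hat\omega_{k+1}=\hat z_1=\dots=\hat z_6=0$. We call this the *exceptional case*. In this case $T_k$ is the projection onto $\{z_7=0\}$.

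*The first line search.* Write the step length as $1+\sigma$. Consider first the limiting ray, which starts at $v_k'(\lambda)$ and passes through $u^*$. On it $\tau=\omega_{k+1}=0$, $z=0$, and

$$L_k=-\eta-\sigma(\theta+\eta),\qquad O_k=2\eta(1+\sigma),\qquad\omega_k=\eta-\sigma(\omega'-\eta).$$

Let $\sigma_1=\eta/(\omega'-\eta)$, so that $\sigma_1\le\eta/(19\theta)<1/\lambda_+$. For $\sigma_1/2\le\sigma\le\sigma_1$ we have

$$-2\eta<L_k<-\eta,\qquad 2\eta<O_k<3\eta,\qquad 0\le\omega_k\le\eta/2 .$$

On this segment the core functions of phase $k$ are negative and its guards are positive. Its heavy functions are positive too, because each equals $-\sigma$ times its value at the start.

The segment lies within $O(\eta)$ of $v_k$, and the gradients of all $f_i$ are bounded independently of $\eta$. By Lemma 3(a), we can fix $\eta$ so small that all functions of the other phases are positive on the segment.

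It follows that on the segment

$$\Psi=\chi L_k^2+\omega_k^2+\tfrac12(O_k-L_k)^2,\qquad\chi\in\{1,2\},$$

and hence

$$\frac{d\Psi}{d\sigma}=2\chi|L_k|(\theta+\eta)+(O_k-L_k)(\theta+3\eta)-2\omega_k(\omega'-\eta).$$

At $\sigma_1$ we have $\omega_k=0$, so the derivative is positive. At $\sigma_1/2$ we have $\omega_k=\eta/2$, and the derivative is at most

$$\eta\bigl[\,8(\theta+\eta)+5(\theta+3\eta)-(20\theta-\eta)\bigr]=\eta(24\eta-7\theta)<0 .$$

By (8), the starting point and the direction of the actual ray differ from those of the limiting ray by $O(\rho+1/K)$. For large $K$ and small $\rho$, all $f_i$ therefore have the signs just found on the corresponding segment. In particular, the heavy functions contribute nothing to $\Psi$ there.

The only other term with weight $K$ is $K\tau^2/2$. Both $\tau$ and $d\tau/d\sigma$ are $O(1/K)$, so this term contributes $O(1/K)$ to the derivative. The two signs of the derivative thus persist as well.

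Consequently $\hat u$ is not a minimizer of $\Psi$, and a line search takes place. It ends at a point $u^1$ with $\sigma_1/2<\sigma<\sigma_1$. This point is unique because $\Psi$ is strictly convex on the segment. At $u^1$ the core functions of phase $k$ are negative and all other functions are positive. Moreover,

$$\omega^1_{k+1}=0,\qquad z^1=-\sigma z. \tag{9}$$

In the exceptional case, the seventh coordinate of $z^1$ may differ from (9) by $O(1/K)$.

*The second iteration.* The quadratic model at $u^1$ vanishes exactly on an affine set $E$. This set is given by $\tau=0$, $c=c_k$, $\omega_k=0$ and, if $T_k$ projects onto a hyperplane, $g_k(z)=0$. The target $u^2$ is the orthogonal projection of $u^1$ onto $E$. So $u^2=v_k+T_k(z^1)$ in the hyperplane case, and $u^2=v_k+z^1$ otherwise.

Since $z^1=O(\rho+1/K)$, Lemma 3(a) shows that all functions other than the core functions and guards of phase $k$ are positive at $u^2$. The method therefore stops at $u^2$ unless a guard is negative there. There are three cases.

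- In the hyperplane case there is no guard, and (7) follows from (9). This includes the exceptional case, because $T_k$ then erases the seventh coordinate.
- If $k=N$, both guards equal $-\sigma z_1\ge0$, and (7) holds.
- In the half-space case the guard equals $(-1)^k(z^1_6+z_7^1)$. If this is nonnegative, then $T_k$ fixes $(-1)^kz^1$, and (7) holds.

*The third iteration.* Suppose finally that the half-space guard $f$ is negative at $u^2$. At $u^1+\alpha(u^2-u^1)$, for $0\le\alpha\le1$, we have

$$\Psi=(1-\alpha)^2\Psi(u^1)+\tfrac12\min(f,0)^2 .$$

The derivative with respect to $\alpha$ is negative while $f\ge0$, and positive at $\alpha=1$. The line search thus ends at a unique $\alpha<1$ with $f<0$. The first kink is the point where $f=0$, and it also has $\alpha<1$.

Under either rule, $z$ and $\omega_{k+1}$ are unchanged, and the active functions become the core functions of phase $k$ together with $f$. The next target is the projection onto $E\cap\{z_6+z_7=0\}$. All inactive functions are positive there by Lemma 3(a), so the method stops. Since $(-1)^kz^1$ lies outside the half-space, its projection onto the boundary is $T_k((-1)^kz^1)$. This gives (7). □

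## 6 Undecidability of Termination

Fix rational numbers $0<\beta_-\le\beta_0\le\beta_+<1$. Put $\lambda_-=1/\beta_+$, $\lambda_+=1/\beta_-$ and $\lambda_0=1/\beta_0$, and construct $\Psi$ as in Section 5.

### 6.1 The Regression Problem

Let $\Omega$ be a bounded open convex set that contains $M$ and all starting points and iterates in Lemma 4. For an integer $\Lambda$ to be chosen, put

$$\bar u=(\Lambda,0,1,1,0)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^7 .$$

We identify $x$ with $u$ through $x=\gamma(u+\bar u)$. The input $\nu$ is encoded in the point

$$\xi^\nu=v_1'(\lambda_-)+\frac{\rho}{\nu+2}\,\zeta^0+\bar u .$$

**Lemma 5** *For a suitable $\Lambda$ there are a rational matrix $A$ of rank 12, independent of $\nu$, and rational vectors $b(\nu)$, computable from $\nu$, with the following properties.*

*(a) The least squares estimator is $\xi^\nu$, and $\|r(\xi^\nu)\|_\infty=\lambda_0$.*

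*(b) For $0<\gamma\le1$ the M-estimators form the set $\gamma(M+\bar u)$. The Newton runs of Lemma 4 are also the runs of Newton's method on $G_\gamma$.*

*(c) At such an M-estimator $Wb=0$. The nonzero rows of $WA^T$ are the gradients of $\tau$ and of the vanishing $f_i$, up to positive factors and repetition.*

*(d) The only ℓ₁ estimator is $0$. For $\gamma\le1$ the stopping test is passed if and only if $x_\gamma+\gamma h=0$.*

*Proof:* Put $\Lambda_i=-f_i(-\bar u)$. Each $f_i$ contains $\tau$ with coefficient one, so $\Lambda_i=\Lambda+O(1)$. With $e_l$ denoting the unit vectors, define

$$a_0=\frac{e_1}{2\Lambda},\qquad a_i=\frac{\nabla f_i}{\Lambda_i}.$$

For $\xi=u+\bar u$ we then have

$$a_0^T\xi=\frac12+\frac\tau{2\Lambda},\qquad a_i^T\xi=1+\frac{f_i(u)}{\Lambda_i}. \tag{10}$$

Choose $\Lambda$ so large that $\Lambda_i>0$, and that $0<a_0^T\xi<1$ and $0<a_i^T\xi<\lambda_0$ for all $u\in\Omega$.

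Take $4DK\Lambda^2$ copies of $a_0$ and $D\kappa_i\Lambda_i^2$ copies of each $a_i$, where the positive integer $D$ clears all denominators. Give these observations right-hand side zero. Assign the multiplier $y_0=1/2$ to the copies of $a_0$, and $y_i=1$ to the others. Summing over all copies, put

$$\bar a=\sum y_ia_i,\qquad p=\sum(a_i^T\xi^\nu)\,a_i-\lambda_0\bar a .$$

The vector $p$ is bounded independently of $\nu$.

Next we add further observations, each with multiplier 1. They are $J$ copies of $-\bar a/J$, and $J$ copies of each of $\delta e_l$ and $-\delta e_l$ for $l=1,\dots,12$. The full vector $y$ is now dual feasible, and $A$ has rank 12. Choose the right-hand sides so that the residuals of these three kinds of observation at $\xi^\nu$ are, respectively,

$$\lambda_0,\qquad\frac{1+\lambda_0}2-\frac{p_l}{2J\delta},\qquad\frac{1+\lambda_0}2+\frac{p_l}{2J\delta}.$$

Then $Ar(\xi^\nu)=p-p=0$, which is the system of normal equations.

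Take a small rational $\delta>0$ and then a large $J$, both independent of $\nu$. The added residuals are then at most $\lambda_0$ at $\xi^\nu$. They also exceed 1 throughout the bounded set

$$\{\gamma(u+\bar u):u\in\Omega,\ 0\le\gamma\le1\}.$$

This proves (a).

Let $u\in\Omega$ and $0<\gamma\le1$. By (10), the residuals with $s_i=0$ are those of $a_0$ and of the active $f_i$. All others have $s_i=y_i=1$. Formula (3) shows that $Q_s$ equals $-b^Ty-\frac\gamma2y^Ty$ plus $\gamma D$ times the corresponding quadratic model of $\Psi$. In particular,

$$G_\gamma\bigl(\gamma(u+\bar u)\bigr)=-b^Ty-\frac\gamma2y^Ty+\gamma D\,\Psi(u)\qquad(u\in\Omega).$$

Since $G_\gamma$ is convex and $\Omega$ is a neighborhood of the compact set $M$, the M-estimators are as claimed.

The map from $u$ to $x$ is a similarity, so the Newton targets correspond. A target that lies in its cell is a global minimizer and hence corresponds to a point of $M\subset\Omega$. So the decisions to stop agree. The segments between iterates lie in $\Omega$, so the first kinks agree. Each line search minimizer of $\Psi$ is a strict local minimizer of $G_\gamma$ on the line, and by convexity it is the only global one. This proves (b), and (c) follows from (10).

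The sum (2) vanishes at $x=0$. Any zero $x$ of (2) satisfies $a_0^Tx=0$ and $\nabla f_i^Tx\ge0$ for all $i$. It is therefore a recession direction of $M$, and $x=0$ by Lemma 3(c). Finally, $y_\gamma=y$ at all the M-estimators in (b). This proves (d). □

### 6.2 The Main Theorem

**Theorem 2** *Let $0<\beta_-\le\beta_0\le\beta_+<1$ be rational. There are a rational $12\times m$ matrix $A$ of full rank and a computable sequence of rational vectors $b(\nu)$ with the following properties. Each problem $(A,b(\nu))$ has the unique ℓ₁ estimator $0$. Consider any run of the algorithm of Section 3, in exact arithmetic, that*

- *starts at the least squares estimator $x_{ls}$ with $\gamma=\|r(x_{ls})\|_\infty$, and*
- *uses the factor $\beta_0$ first, and arbitrary factors in $[\beta_-,\beta_+]$ afterwards.*

*Every call of Newton's method in this run takes at most three iterations. The run stops if and only if the machine of Section 4 halts from $(\nu,0)$.*

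*Proof:* Take the problem of Lemma 5. At the initial threshold $\lambda_0$, the point $x_{ls}=\xi^\nu$ is an M-estimator with $s=0$ and $h=0$. The test fails because $\xi^\nu\ne0$. The first reduction gives $\gamma=1$ and leaves $x=\xi^\nu$ unchanged.

Number the subsequent calls of Newton's method $j=1,2,\dots$, and let $k\equiv j\pmod N$. We claim that call $j$, if it takes place, starts at $v_k'(\lambda)+z$, where

- $\lambda\in[\lambda_-,\lambda_+]$ and $\|z\|_2\le\rho$,
- $z$ is admissible after phase $k-1$, and
- $z$ is a positive multiple of $(-1)^{j-1}\zeta^{j-1}$.

This holds for $j=1$ by the choice of $\xi^\nu$. Assume that it holds for $j$.

If $k=N$, then $j$ is even and $\zeta^{j-1}=\zeta^j$, so Lemma 2 gives $z_1\le0$. Lemma 4 therefore applies in every phase. The call ends at $v_k+z^+$, and by (7) the vector $z^+$ is a positive multiple of $(-1)^j\zeta^j$. Since $T_k$ does not increase norms, $\|z^+\|_2\le\rho/\lambda_+$.

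Put $\xi=v_k+z^++\bar u$. The two $\omega$-coordinates of $\xi$ equal 1. The core functions of phase $k$ vanish, so by Lemma 5(c) every vector of $\mathcal N$ is zero in the coordinates $\tau$, $c$ and $\omega_k$. There are two cases.

*Case 1: $k=N$ and $\zeta^j=0$.* Both guards vanish, and their difference is $\omega_1$. So the vectors of $\mathcal N$ are zero in that coordinate too. Lemma 1 applies with $I$ the set of $z$-coordinates, and $\xi_I=0$. Hence $x_\gamma+\gamma h=0$, and the algorithm stops by Lemma 5(d).

*Case 2: $k\ne N$ or $\zeta^j\ne0$.* If $k=N$, then $z_1^+>0$ by Lemma 2, and both guards are positive. In every phase, therefore, $z^+$ is admissible after phase $k$, and no vanishing function contains $\omega_{k+1}$. Moreover, each vanishing function depends on $z$ only through a linear form that is zero at $z^+$.

Lemma 1 thus applies with $I$ consisting of $\omega_{k+1}$ and the $z$-coordinates. The vector $\xi_I$ has a coordinate equal to 1, so the test fails. Step 4 multiplies the coordinates of $\xi$ in $I$ by $\lambda=1/\beta$. The next call starts at $v'_{k+1}(\lambda)+\lambda z^+$, which proves the claim for $j+1$.

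The run therefore stops if and only if $\zeta^j=0$ for some multiple $j$ of $N$. Lemma 2 completes the proof. □

**Corollary 1** *Fix a rational $\beta\in(0,1)$, and run the algorithm of Section 3 with this constant factor from the least squares start. There is a rational matrix $A$ with twelve rows for which it is undecidable, given a rational vector $b$, whether the run stops. For the same $A$, no computable function of $b$ bounds the number of iterations of the runs that do stop.*

*Proof:* Apply Theorem 2 with $\beta_-=\beta_0=\beta_+=\beta$. The runs on $b(\nu)$ can be carried out in rational arithmetic, so a computable bound would decide whether the machine halts. □

### 6.3 Behavior of the Modified Algorithm

By Lemma 5, the set of extended sign vectors of the M-estimators is the same for all $0<\gamma\le1$. The simulation therefore takes place in the final range of thresholds studied in [16], where every solution of (4) satisfies $Wr(x_\gamma+\gamma h)=0$.

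From any M-estimator $\gamma\xi$ in this range, the modified algorithm of [16] stops after at most eleven moves, with no call of Newton's method. Indeed, if the test fails, then $\xi+h$ is a nonzero vector of $\mathcal N$. A move that lowers the threshold by $t$ changes the scaled point to

$$\frac{\gamma\xi+th}{\gamma-t}=\xi+\frac t{\gamma-t}(\xi+h).$$

Since $M$ is bounded, a further function $f_i$ becomes zero for some $t<\gamma$, and its gradient is not orthogonal to $\xi+h$. Each move thus raises the rank of $AWA^T$, which is at least 1 initially. At rank 12 we have $h=-\xi$, and the test is passed.

## 7 Conclusions

We have shown that the step added in [16] cannot be omitted in favor of least-norm or basic solutions of the extrapolation system. Without it, the algorithm can run forever with two unknowns. With twelve unknowns, no decidable condition on the data describes exactly the problems on which it stops. On the same problems the added step gives termination within eleven moves.

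Our examples are degenerate, in that their M-estimators are not unique for small $\gamma$. They do not conflict with termination results that assume uniqueness, and their iterates still converge to the ℓ₁ estimator. The number of observations in Theorem 2 is fixed but very large, and the theorem does not cover reduction factors that approach 0 or 1. We leave open whether termination is decidable for $2\le n\le11$.

## References

[1] Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., Tsitsiklis, J. N.: Deciding stability and mortality of piecewise affine dynamical systems. Theoret. Comput. Sci. *255*, 687–696 (2001).

[2] Chatziafratis, V., Roughgarden, T., Wang, J. R.: On the computational power of online gradient descent. In: Proc. 32nd Conference on Learning Theory (2019).

[3] Chen, B., Pınar, M. Ç.: On Newton's method for Huber's robust M-estimation problems in linear regression. BIT *38*, 674–684 (1998).

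[4] Clark, D. I., Osborne, M. R.: Finite algorithms for Huber's M-estimator. SIAM J. Sci. Statist. Comput. *7*, 72–85 (1986).

[5] Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. In: Proc. 26th ACM-SIAM Symposium on Discrete Algorithms (2015).

[6] Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. *3*, 168–195 (2012).

[7] Huber, P. J.: Robust Statistics. New York: Wiley (1981).

[8] Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theoret. Comput. Sci. *132*, 113–128 (1994).

[9] Lee, Y., Boche, H., Kutyniok, G.: Computability of optimizers. arXiv:2301.06148 (2023).

[10] Li, W., Swetits, J. J.: The linear ℓ₁ estimator and the Huber M-estimator. SIAM J. Optim. *8*, 457–475 (1998).

[11] Madsen, K., Nielsen, H. B.: Finite algorithms for robust linear regression. BIT *30*, 682–699 (1990).

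[12] Madsen, K., Nielsen, H. B.: A finite smoothing algorithm for linear ℓ₁ estimation. SIAM J. Optim. *3*, 223–235 (1993).

[13] Madsen, K., Nielsen, H. B., Pınar, M. Ç.: A new finite continuation algorithm for linear programming. SIAM J. Optim. *6*, 600–616 (1996).

[14] Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proc. 29th International Conference on Machine Learning (2012).

[15] Minsky, M. L.: Computation: Finite and Infinite Machines. Englewood Cliffs: Prentice-Hall (1967).

[16] Pınar, M. Ç.: Finite computation of the ℓ₁ estimator from Huber's M-estimator in linear regression. Computing (2004). DOI 10.1007/s00607-003-0035-1.
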